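# A Short Regret Analysis for Adversarial Low-rank Markov Decision Processes with Unknown Transition and Full-information Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

This work revisits POLO, the algorithm of Zhao et al. (2023) for low-rank MDPs with unknown features and adversarial losses. We give a short, self-contained proof of their $O(K^{5/6}A^{1/2}d\ln(1+AMK^2)/(1-\gamma)^2)$ regret bound, for the same algorithm and parameters. Here $K$ is the number of episodes, $A$ the number of actions, $d$ the rank, $M$ the size of the model class, and $\gamma$ the discount factor. The proof needs no covariance concentration and no elliptical analysis of the true features. It replaces them with one scalar supermartingale and a logarithmic sum at each state. It also closes two gaps in the original argument, and shows that retuning POLO gives regret of order $K^{3/4}$.

## 1 Introduction

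In a low-rank Markov decision process (MDP), the transition kernel factors through unknown $d$-dimensional features. When the losses are adversarial, the learner has to learn these features while competing with the best fixed policy. Zhao et al. (2023) obtained the first sublinear regret bound for this problem with their algorithm POLO.

Their proof follows the analysis of REP-UCB (Uehara et al., 2022). It imports a guarantee for maximum likelihood estimation (MLE) and a two-sided concentration theorem for covariance matrices. It then proves one-step-back inequalities in both the learned and the true model, and applies the elliptical potential lemma separately to each position within an epoch.

Liu et al. (2024) later obtained a better rate, for finite horizon, with a different algorithm that explores first. Their argument is a reduction to the reward-free guarantee of Cheng et al. (2023), which contains the representation-learning analysis and additionally needs truncated value functions and a stopping rule. This leads to the following question:

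*Does the guarantee of POLO have a short proof that imports no result on representation learning?*

We show that it does. There are three ingredients.

1. **One scalar inequality provides all the concentration.** Three substitutions into it control the MLE error, the size of the bonus, and the validity of the bonus. No population covariance matrix is defined.
2. **Optimism and estimation bias are summed together.** In each episode, both are charged to a single function of the state. All occupancies are dominated by one finite measure, so a scalar logarithmic sum bounds the total. The delay caused by epochs becomes one additive term.
3. **The bonus telescopes out of the mirror descent regret.** This works because the bonus is fixed within an epoch, and it needs no local norms.

The argument also avoids two problems in the original proof. Write $H=1/(1-\gamma)$. The proof of Lemma 4.1 of Zhao et al. uses $0\le\widehat Q\le 2H$. The bonus can be as large as $2H$, so only $-2H^2\le\widehat Q\le H$ is guaranteed, and this range costs their calculation a factor $H^2$. Their analysis also describes the data by an averaged state distribution combined with an averaged policy, which in general is not the sampling law. We use the exact conditional laws and recover their theorem as stated. Table 1 compares the proofs.

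**Table 1.** Analyses for arbitrary losses with full-information feedback. Only the power of $K$ is shown.

| Analysis | Algorithm | Regret | Main imported results |
|---|---|---|---|
| Zhao et al. (2023) | POLO | $K^{5/6}$ | MLE guarantee, covariance concentration, elliptical potential lemma |
| Liu et al. (2024) | Explore, then optimize | $K^{2/3}$ | Reward-free guarantee of Cheng et al. (2023) |
| **This work** | POLO | $K^{5/6}$ ($K^{3/4}$ if retuned) | Pinsker's and Ville's inequalities |

### 1.1 Additional Related Works

**RL with Function Approximation.** The exponential-moment analysis of MLE is classical (Zhang, 2006; Agarwal et al., 2020), as is the telescoping of log-determinants (see Abbasi-Yadkori et al., 2011). We use both, and we retain from Uehara et al. (2022) the Cauchy–Schwarz step in the learned features that gives optimism. Huang et al. (2026) also work directly with the empirical Gram matrix, for a different algorithm with fixed rewards.

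Lemma 4.4 is a form of the coverability argument of Xie et al. (2023). Low-rank MDPs are known to be coverable (Chen and Jiang, 2019), and Mhammedi et al. (2023) use a $d^{3/2}$ mass bound like ours. A commented-out remark in the arXiv source of Liu et al. (2024) also suggests bounding the cost of the bonus by coverability.

**RL with Adversarial Losses.** Lemma 4.1 combines the telescoping of log-normalizers from the natural policy gradient analysis of Agarwal et al. (2021) with a relative entropy and Pinsker step used by Moulin and Neu (2023). Schlisselberg et al. (2026) and Li and Tsuchiya (2026) reduce horizon factors in policy optimization by changing the update, whereas we leave it unchanged. For low-rank MDPs with linear rewards, Liu et al. (2025) obtain $\sqrt K$ regret through decision-estimation coefficients. Our contribution is the combination of the above tools into a short, complete proof for POLO.

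## 2 Preliminaries

**Episodic Infinite-horizon Adversarial MDPs.** The MDP has state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, transition kernel $P^\star$, initial distribution $d_0$, and discount factor $\gamma\in[0,1)$. The losses $\ell_1,\dots,\ell_K:\mathcal S\times\mathcal A\to[0,1]$ are fixed in advance by an adversary.

We write $H=1/(1-\gamma)$, $x=(s,a)$, and
$$\nu(g)=\int g\,\mathrm d\nu,\qquad Ph(x)=\int h(s')P(s'\mid x)\,\mathrm ds',\qquad \bar g(s)=\max_a g(s,a).$$
A function of $s$ is also regarded as a function of $(s,a)$. The symbol $\lesssim$ hides constant factors.

**Function Approximation.** The assumptions are those of Zhao et al. (2023).

**Assumption 2.1 (Low rank and realizability).** The learner knows a class $\mathcal M$ of $M$ pairs $(\mu,\phi)$ of $\mathbb R^d$-valued maps. Each pair defines a transition kernel $P(s'\mid x)=\mu(s')^\top\phi(x)$ and satisfies $\|\phi(x)\|_2\le1$ and $\|\int\mu(s)h(s)\,\mathrm ds\|_2\le\sqrt d$ for all $h:\mathcal S\to[0,1]$. Some pair $(\mu^\star,\phi^\star)\in\mathcal M$ defines $P^\star$.

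**Values and Occupancies.** For a bounded cost $c$, let $V_P^\pi[c](s)=\mathbb E[\sum_{t\ge0}\gamma^tc(s_t,a_t)\mid s_0=s]$ under policy $\pi$ and kernel $P$. Let $d_P^\pi$ be the normalized discounted state-action occupancy started from $d_0$, so that $d_0(V_P^\pi[c])=H\,d_P^\pi(c)$. For bounded $h:\mathcal S\to\mathbb R$,
$$d_P^\pi(h)=(1-\gamma)d_0(h)+\gamma\, d_P^\pi(Ph),\tag{1}$$
$$V_P^\pi[c]-h=V_P^\pi[c+\gamma Ph-h].\tag{2}$$
Identity (1) separates time $0$ from later times, and (2) is a telescoping sum. Taking $h=V_{P'}^\pi[c']$ in (2) and using its Bellman equation gives
$$d_0\big(V_P^\pi[c]-V_{P'}^\pi[c']\big)=H\,d_P^\pi\big(c-c'+\gamma(P-P')V_{P'}^\pi[c']\big).\tag{3}$$

**Interaction Protocol.** The learner plays $K$ episodes and sees the whole function $\ell_k$ after episode $k$. It can sample a state from $d^\pi_{P^\star}$ by running $\pi$ and stopping with probability $1-\gamma$ at each step. Put $V_k^\pi=d_0(V_{P^\star}^\pi[\ell_k])$, and let $\pi^\star$ minimize $\sum_kV_k^\pi$. The regret $\mathcal R_K$ is the learner's expected total discounted loss minus $\sum_kV_k^{\pi^\star}$.

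**Standard Inequalities.** We use the following two facts without proof.

- *Pinsker:* if $g$ takes values in $[0,1]$, then $|\nu(g)-\nu'(g)|\le\mathrm{TV}(\nu,\nu')\le\sqrt{\mathrm{KL}(\nu\|\nu')/2}$ for probability measures $\nu,\nu'$.
- *Ville:* a nonnegative supermartingale started at $1$ ever exceeds $u>0$ with probability at most $1/u$.

## 3 Algorithm

We recall POLO, writing $\pi_k$ for the policy that Zhao et al. denote by $\tilde\pi_k$.

> **Algorithm 1: POLO (Zhao et al., 2023).** Divide the episodes into epochs of length $L$; the last may be shorter. In episode $k$, let $n$ be the first episode of the current epoch.
>
> 1. If $k=n$, reset $\pi_k$ to the uniform policy.
> 2. Draw $s_k\sim d_{P^\star}^{\pi_k}$. Independently, declare the episode *exploratory* with probability $\xi$.
> 3. Take two more steps, obtaining $x_k=(s_k,a_k)$, $x_k'=(s_k',a_k')$ and $s_k''$. Both actions are uniform in an exploratory episode, and follow $\pi_k$ otherwise. Observe $\ell_k$.
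> 4. If $k=n$, choose $(\widehat\mu_n,\widehat\phi_n)\in\mathcal M$ whose kernel $\widehat P_n$ maximizes $\prod_{j\le n}P(s_j'\mid x_j)P(s_j''\mid x_j')$, and set
> $$\widehat\Sigma_n=\lambda_nI+\sum_{j\le n}\widehat\phi_n(x_j)\widehat\phi_n(x_j)^\top,\qquad \beta_n(x)=\min\big\{\alpha_n\|\widehat\phi_n(x)\|_{\widehat\Sigma_n^{-1}},2\big\}.$$
> 5. Let $\widehat Q_k$ be the action-value function of $\pi_k$ for kernel $\widehat P_n$ and cost $\ell_k-H\beta_n$. Take the online mirror descent (OMD) step $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)e^{-\eta\widehat Q_k(s,a)}$.

The bonus is $H\beta_n$. We write $\widehat V_k^\pi=d_0(V_{\widehat P_n}^\pi[\ell_k-H\beta_n])$ for the value in the learned model.

## 4 Analysis

### 4.1 Regret Upper Bound

The following is Theorem 4.1 of Zhao et al. (2023), with explicit constants in $\lambda_k$ and $\alpha_k$. Their epoch length $K^{1/2}A^{-1/2}d^{-1}\xi(1-\gamma)$ equals $K^{1/3}$. We round it up and cap the probability $\xi$ at one.

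**Theorem 4.1.** *Fix constants $C_\lambda\ge1$ and $C_\alpha\ge\max\{34,C_\lambda\}$. Set $\delta=1/K$ and*
$$\xi=\min\{1,K^{-1/6}A^{1/2}dH\},\qquad L=\lceil K^{1/3}\rceil,\qquad \eta=(1-\gamma)\sqrt{\ln A/(2L)},$$
$$\lambda_k=C_\lambda d\ln(Mk/\delta),\qquad \alpha_k^2=C_\alpha\gamma(A/\xi+d^2)\ln(Mk/\delta).$$
*Under Assumption 2.1, Algorithm 1 satisfies*
$$\mathcal R_K=O\left(\frac{K^{5/6}A^{1/2}d\ln(1+AMK^2)}{(1-\gamma)^2}\right).$$

### 4.2 Proof of Regret Upper Bound

The regret is zero if $A=1$. If $K^{1/6}<\sqrt A\,dH$, the trivial bound $KH$ suffices. We therefore assume $A\ge2$ and $K^{1/6}\ge\sqrt A\,dH$. In particular $K\ge8$, so $\iota:=\ln(MK)\ge1$ and $\lambda_k\ge1$.

As in Zhao et al., a non-exploratory episode is charged $V_k^{\pi_k}$ and an exploratory one at most $H$. Hence
$$\mathcal R_K\le\xi KH+\mathbb E\sum_{k=1}^K\Big[\underbrace{\widehat V_k^{\pi_k}-\widehat V_k^{\pi^\star}}_{\text{OMD regret}}+\underbrace{\widehat V_k^{\pi^\star}-V_k^{\pi^\star}}_{\text{optimism}}+\underbrace{V_k^{\pi_k}-\widehat V_k^{\pi_k}}_{\text{estimation bias}}\Big].\tag{4}$$
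We bound these terms with four lemmas, all proved in Appendix A.

**Bounding the OMD Regret Term.** This part is deterministic.

**Lemma 4.1 (OMD regret).** $\sum_k(\widehat V_k^{\pi_k}-\widehat V_k^{\pi^\star})\le4KH^2\big(\sqrt{\ln A/L}+H/L\big)$.

**Bounding the Optimism and Estimation Bias Terms.** Put $q_j=d_{P^\star}^{\pi_j}$, and let $\nu_j,\nu_j'$ be the laws of $x_j,x_j'$ given the episodes before $j$. For a data-dependent $g$, the expression $\nu_j(g)$ means the integral of the realized function against the realized measure. Given $s_j$, every action has probability at least $\xi/A$, so
$$q_j(\bar g)\le(A/\xi)\,\nu_j(g)\qquad\text{for all }g\ge0.\tag{5}$$
Let $f_n(x)=\mathrm{TV}(\widehat P_n(\cdot\mid x),P^\star(\cdot\mid x))\in[0,1]$ be the model error.

**Lemma 4.2 (Concentration).** *There is an event $\mathcal E$ of probability at least $1-3/K$ on which, for the first episode $n$ of every epoch,*

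- *(a) $\sum_{j\le n}(\nu_j+\nu_j')(f_n^2)\le4\iota$;*
- *(b) $\sum_{j\le n}\nu_j(\beta_n^2)\le6\alpha_n^2d\iota$;*
- *(c) $\gamma\widehat P_n\bar f_n(x)\le\beta_n(x)$ for all $x$.*

For $k$ in the epoch starting at $n$, define $G_k=\bar\beta_n+4H\bar f_n$, a function from $\mathcal S$ to $[0,6H]$. Part (c) lets us charge both remaining terms to $G_k$.

**Lemma 4.3 (Optimism and estimation bias).** *On $\mathcal E$, for every $k$,*
$$(\widehat V_k^{\pi^\star}-V_k^{\pi^\star})+(V_k^{\pi_k}-\widehat V_k^{\pi_k})\le H^2q_k(G_k).$$

Next, $G_k^2\le2\bar\beta_n^2+32H^2\bar f_n^2$. Apply (5), (a) and (b) to the episodes $j\le n$, and use $G_k\le6H$ for the fewer than $L$ episodes $n<j\le k$. On $\mathcal E$ this gives, for every $k$,
$$\sum_{j\le k}q_j(G_k^2)\le B:=\frac A\xi\big(12\alpha_K^2d+128H^2\big)\iota+36LH^2.\tag{6}$$

**Lemma 4.4 (Coverage).** *Any functions $G_k:\mathcal S\to[0,\infty)$ with $\sum_{j\le k}q_j(G_k^2)\le B$ for all $k\le K$ satisfy*
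$$\sum_{k=1}^Kq_k(G_k)\le2d^{3/4}\sqrt{KB\ln(1+K)}.$$

**Combining the Bounds.** Outside $\mathcal E$, the sum in (4) is at most $KH$. Therefore
$$\mathcal R_K\le\xi KH+4KH^2\Big(\sqrt{\tfrac{\ln A}{L}}+\tfrac HL\Big)+2H^2d^{3/4}\sqrt{KB\ln(1+K)}+3H.\tag{7}$$
Put $\kappa=K^{1/6}\ge\sqrt A\,dH$, so that $\kappa^2\le L\le2\kappa^2$. The first term equals $\kappa^5\sqrt A\,dH^2$. Since $H\le\kappa$, the second and fourth terms are $O(\kappa^5\sqrt A\,H^2)$.

For the third term, $A/\xi=\kappa\sqrt A/(dH)\le\kappa^2$ and $d\le\kappa$ give $\alpha_K^2\lesssim\kappa^2\iota$. Hence $B\lesssim\sqrt A\,\kappa^3\iota^2+\kappa^4$. As $\ln(1+K)\lesssim\min\{\kappa,\iota\}$, we get $B\ln(1+K)\lesssim\sqrt A\,\kappa^4\iota^2$. Altogether,
$$\mathcal R_K\lesssim K^{5/6}H^2\big(A^{1/2}d+A^{1/4}d^{3/4}\ln(MK)\big),$$
which implies Theorem 4.1. ∎

**Remark 4.1.** The derivation of (7) needs only $A\ge2$, $K\ge3$, $\xi\in(0,1]$ and $1\le L\le K$. Take $\xi=K^{-1/4}$ and $L=\lceil\sqrt K\rceil$, with the same formulas for $\eta,\lambda_k,\alpha_k$. Then $B\lesssim\sqrt K A^2d^3H^2\iota^2$, so POLO has regret $O(K^{3/4}Ad^{9/4}H^3\ln^{3/2}(MK))$.

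## 5 Conclusions

The regret guarantee of POLO follows from a telescoping argument for the policy update, one scalar concentration inequality, and a logarithmic sum at each state. The factorization of the true kernel is used only to produce a finite measure that dominates all occupancies. The same proof gives a $K^{3/4}$ rate after retuning.

## Limitations

As in Zhao et al. (2023), we assume a finite model class, exact MLE and exact policy evaluation. We do not improve on the $K^{2/3}$ rate of the different algorithm of Liu et al. (2024). The lower bound of Zhao et al. is a separate result and is not revisited here.

## Appendix A: Omitted Analysis of the Regret Upper Bound

### A.1 Bounding the OMD Regret Term

*Proof of Lemma 4.1.* Fix the epoch starting at $n$, and write $V^\pi=V^\pi_{\widehat P_n}$ and $b=H\beta_n$. For the last episode $k$ of the epoch, $\pi_{k+1}$ denotes the updated policy before the reset. Define
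$$v_k=V^{\pi_k}[\ell_k-b],\qquad r_k=\frac1\eta\ln\frac{\pi_{k+1}}{\pi_k},\qquad \psi_k(s)=\frac1\eta\ln\sum_a\pi_k(a\mid s)e^{\eta(v_k(s)-\widehat Q_k(s,a))}.$$
Jensen's inequality gives $\psi_k\ge0$, and the update rule reads $v_k-\widehat Q_k=r_k+\psi_k$. By (2) with $h=v_k$, every policy $\pi$ satisfies
$$V^{\pi_k}[\ell_k-b]-V^\pi[\ell_k-b]=V^\pi[r_k+\psi_k].\tag{8}$$
The epoch starts from the uniform policy, so $\sum_kr_k\le(\ln A)/\eta$ pointwise. It remains to bound $\sum_k\psi_k$.

Fix a starting state $s$ and evaluate all value functions at $s$. Stop the trajectory at an independent time $\tau$ with $\Pr(\tau\ge t)=\gamma^t$, so that $V^\pi[\ell_k]=H\,\mathbb E_\pi\ell_k(s_\tau,a_\tau)$. The relative entropy of the law of $(\tau,s_0,a_0,\dots,s_\tau,a_\tau)$ under $\pi_{k+1}$ with respect to its law under $\pi_k$ is
$$D=\mathbb E_{\pi_{k+1}}\sum_{t\le\tau}\eta\, r_k(s_t,a_t)=\eta V^{\pi_{k+1}}[r_k].$$
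Put $W_k=V^{\pi_k}[b]\in[0,2H^2]$. Using $\psi_k\ge0$, then (8) with $\pi=\pi_{k+1}$, and then Pinsker's inequality,
$$\begin{aligned}\psi_k(s)\le V^{\pi_{k+1}}[\psi_k]&=W_{k+1}-W_k+V^{\pi_k}[\ell_k]-V^{\pi_{k+1}}[\ell_k]-D/\eta\\&\le W_{k+1}-W_k+H\sqrt{D/2}-D/\eta\\&\le W_{k+1}-W_k+\eta H^2/8.\end{aligned}$$
Thus $\sum_k\psi_k\le2H^2+\eta LH^2/8$ at every state. By (8) with $\pi=\pi^\star$, the epoch contributes at most
$$H\Big(\frac{\ln A}\eta+\frac{\eta LH^2}8+2H^2\Big)\le2H^2\sqrt{L\ln A}+2H^3.$$
There are at most $2K/L$ epochs. ∎

### A.2 Concentration

*Proof of Lemma 4.2.* Let $\mathbb E_j$ denote expectation given the episodes before $j$. For adapted integrable $Z_j\ge0$, the product $\prod_{j\le n}Z_je^{1-\mathbb E_jZ_j}$ is a supermartingale, because $ue^{1-u}\le1$. By Ville's inequality, with probability at least $1-1/(MK)$,
$$\sum_{j\le n}\big(\ln Z_j+1-\mathbb E_jZ_j\big)\le\iota\qquad\text{for all }n\le K.\tag{9}$$
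Below we apply (9) to three sequences for each fixed $(\mu,\phi)\in\mathcal M$, whose kernel we denote by $P$ and whose error by $f(x)=\mathrm{TV}(P(\cdot\mid x),P^\star(\cdot\mid x))$. Let $\mathcal E$ be the event that all $3M$ instances hold. On $\mathcal E$ they hold in particular for the model selected at time $n$.

**(a)** Let $\rho_j,\rho_j'$ be the likelihood ratios $P/P^\star$ of the two transitions recorded in episode $j$. Take $Z_j=\frac12\big(\sqrt{\rho_j}+\sqrt{\rho_j'}\big)$.

For densities $p,p'$ with $\theta=\int\sqrt{pp'}$, Cauchy–Schwarz gives $\int|p-p'|\le\sqrt{2-2\theta}\sqrt{2+2\theta}$, and hence $\mathrm{TV}(p,p')^2\le2(1-\theta)$. Therefore
$$1-\mathbb E_jZ_j\ge\tfrac14(\nu_j+\nu_j')(f^2).$$
By AM–GM, $\sum_{j\le n}\ln Z_j\ge\frac14\sum_{j\le n}\ln(\rho_j\rho_j')$. This is nonnegative for the likelihood maximizer, so (9) gives (a).

**(b)** Let $\Lambda_j=I+\sum_{i\le j}\phi(x_i)\phi(x_i)^\top$ and $u_j(x)=\|\phi(x)\|^2_{\Lambda_{j-1}^{-1}}\in[0,1]$. Take
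$$Z_j=\frac1{1+u_j(x_j)}=\frac{\det\Lambda_{j-1}}{\det\Lambda_j}.$$
Since $1-Z_j\ge u_j(x_j)/2$, (9) gives
$$\tfrac12\sum_{j\le n}\nu_j(u_j)\le\ln\det\Lambda_n+\iota\le d\ln(1+K)+\iota\le3d\iota.$$
For the selected model and $j\le n$, we have $\widehat\Sigma_n\succeq\Lambda_{j-1}$ and hence $\beta_n^2\le\alpha_n^2u_j$. This proves (b).

**(c)** We first claim that, for every bounded $g\ge0$,
$$\gamma\,\nu_j(P^\star\bar g)\le q_j(\bar g)+A\,\nu_j'(g).\tag{10}$$
For fixed $g$, the left side is $\gamma\,\mathbb E_j\bar g(s_j')$. In a non-exploratory episode $x_j\sim q_j$, so that case contributes at most $\gamma q_j(P^\star\bar g)\le q_j(\bar g)$ by (1). In an exploratory episode $a_j'$ is uniform, so that case contributes at most $A\,\nu_j'(g)$.

Now let $Y=(P\bar f)^2\in[0,1]$ and take $Z_j=1+Y(x_j)$. Since $\ln(1+y)\ge y/2$ on $[0,1]$, (9) gives
$$\sum_{j\le n}Y(x_j)\le2\sum_{j\le n}\nu_j(Y)+2\iota.$$
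Also $P\bar f\le P^\star\bar f+f$, so $Y\le2P^\star(\bar f^2)+2f^2$. Applying (10) and (5) with $g=f^2$ yields
$$\gamma\,\nu_j(Y)\le(4A/\xi)(\nu_j+\nu_j')(f^2).$$
For the selected model, these two bounds and (a) give $\gamma\sum_{j\le n}Y(x_j)\le34A\iota/\xi$.

Finally, $\widehat P_n\bar f_n(x)=\widehat\phi_n(x)^\top w$, where $w=\int\widehat\mu_n(s)\bar f_n(s)\,\mathrm ds$ satisfies $\|w\|_2^2\le d$. Thus
$$\gamma^2\|w\|_{\widehat\Sigma_n}^2=\gamma^2\Big(\sum_{j\le n}Y(x_j)+\lambda_n\|w\|_2^2\Big)\le\gamma\big(34A\iota/\xi+d\lambda_n\big)\le\alpha_n^2.$$
By Cauchy–Schwarz, $\gamma\widehat P_n\bar f_n(x)\le\alpha_n\|\widehat\phi_n(x)\|_{\widehat\Sigma_n^{-1}}$. The left side is also at most $1$, which proves (c). ∎

### A.3 Bounding the Optimism and Estimation Bias Terms

*Proof of Lemma 4.3.* Let $\widehat q=d_{\widehat P_n}^{\pi^\star}$. Identity (1) gives $(1-\gamma)d_0(\bar f_n)\le q_k(\bar f_n)$. Using (1) again, together with Lemma 4.2(c),
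$$\widehat q(f_n)\le\widehat q(\bar f_n)=(1-\gamma)d_0(\bar f_n)+\gamma\,\widehat q(\widehat P_n\bar f_n)\le q_k(\bar f_n)+\widehat q(\beta_n).$$
True value functions lie in $[0,H]$, so (3) gives
$$\widehat V_k^{\pi^\star}-V_k^{\pi^\star}\le H^2\,\widehat q(f_n-\beta_n)\le H^2q_k(\bar f_n).$$
Learned value functions lie in $[-2H^2,H]$, an interval of length at most $3H^2$. So (3), with the two models exchanged, gives
$$V_k^{\pi_k}-\widehat V_k^{\pi_k}\le H^2q_k(\beta_n+3Hf_n).$$
Adding the last two inequalities proves the lemma. ∎

### A.4 Coverage

*Proof of Lemma 4.4.* We have $P^\star(s\mid x)\le\|\mu^\star(s)\|_1$ for every $x$. By (1), the state marginal of every $q_k$ is therefore at most the measure
$$m=(1-\gamma)d_0+\gamma\|\mu^\star(s)\|_1\,\mathrm ds.$$
Apply Assumption 2.1 to the indicators of $\{\mu_i^\star>0\}$ and $\{\mu_i^\star<0\}$. This gives $\int|\mu_i^\star|\le2\sqrt d$ for each coordinate $i$, so $m(\mathcal S)\le2d^{3/2}$.

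Let $p_k\in[0,1]$ be the density of the state marginal of $q_k$ with respect to $m$. Put $N_k=p_1+\dots+p_k$, with $N_0=0$ and $0/0=0$. Since $p_k(1+N_k)\le2N_k$, at every state
$$\sum_k\frac{p_k^2}{N_k}\le2\sum_k\frac{p_k}{1+N_k}\le2\sum_k\ln\frac{1+N_k}{1+N_{k-1}}\le2\ln(1+K).$$
The hypothesis says that $\int N_kG_k^2\,\mathrm dm\le B$. By Cauchy–Schwarz,
$$\sum_k\int p_kG_k\,\mathrm dm\le\Big(\int\sum_k\frac{p_k^2}{N_k}\,\mathrm dm\Big)^{1/2}\Big(\sum_k\int N_kG_k^2\,\mathrm dm\Big)^{1/2}\le2d^{3/4}\sqrt{KB\ln(1+K)}.\qquad∎$$
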